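# A short proof of the Li–Ng–Zheng theorem on outer ε-minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Ng and Zheng derived several geometric results of variational analysis from one necessary condition. It concerns approximate minimizers of $\|F(\cdot)\|$ on a closed set, where $F$ is a strictly differentiable map between Banach spaces with no nearby zero in that set. We give a shorter proof of both its fuzzy and its exact form, under the original hypotheses and with the original constants. Adding a coordinate to $F$ absorbs the Ekeland perturbation into a norm, after which each form takes a single application of a two-term sum rule. We also shorten the proof of their finite-dimensional nonconvex separation theorem of Dieudonné type.

*Keywords:* Abstract subdifferential; Outer ε-minimizer; Ekeland's variational principle; Nonconvex separation

## 1. Introduction

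Closed sets that are not convex can often still be separated in an approximate sense, expressed through normal cones. Examples are the extremal principle in Asplund spaces [10] and the unified separation theorem of Zheng and Ng [12]; see [1,3,4] for the history and recent developments. Li, Ng and Zheng [8] showed that many results of this kind come from the problem

$$\min_{x\in A}\|F(x)\|, \tag{MP}$$

where $A$ is a closed subset of a Banach space $X$ and $F$ is a strictly differentiable map into a Banach space $Y$. Their main theorem [8, Theorem 3.2] is a necessary condition for outer ε-minimizers of (MP). It has a fuzzy form, valid for any abstract subdifferential, and an exact form, valid when the subdifferential is complete and $F$ is Lipschitz. Particular choices of $F$ and $A$ lead to their approximate projection theorem, separation theorem and extended extremal principle.

The proof in [8] intersects $A$ with a ball and applies Ekeland's principle. This gives a minimizer $x$ of a sum of three functions: the objective $\|F(\cdot)\|$, a perturbation $\alpha\|\cdot-x\|$, and a term for the constraint. The sum is split by iterating a sum rule, and the ball is then removed by a locality argument.

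The closest related arguments we know are those of Cuong and Kruger [3, Theorem 3.1] and Lassonde [7, Proposition 6.1]. Cuong and Kruger apply Ekeland's principle on the constraint set itself, as we shall. In the fuzzy case, both papers group the objective with the perturbation and afterwards separate the two by the sum rule of convex analysis. This requires a convex objective, so it does not cover a general $F$.

Our proof rests on the identity

$$\|F(z)\|+\alpha\|z-x\|=\|G(z)\|,\qquad G(z):=\big(F(z),\alpha(z-x)\big)\in Y\times X,$$

where the product carries the $l^1$-norm. The perturbed problem is thus again of the form (MP), and $x$ solves it exactly. The chain rule for the norm is needed for $F$ in any case, and applying it to $G$ handles the perturbation at the same time. Both the second use of a sum rule and the locality argument disappear. Writing a sum through a map into a product space is a familiar device of subdifferential calculus (cf. [11, Chapter 10]); our contribution is its use in this proof.

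Section 2 fixes the setting and proves the two classical facts on minimization that we need. Section 3 proves the theorem and its product version. Section 4 treats the separation result of Dieudonné type. No result of [8] is used.

## 2. Preliminaries

For a Banach space $X$ with dual $X^*$, let $B_X(x,r)$ and $\overline B_X(x,r)$ be the open and closed balls, $\overline B_X$ the closed unit ball and $S_X$ the unit sphere. The distance function of $A\subseteq X$ is $d_A=d(\cdot,A)$. Its indicator function $\delta_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

As in [8], finite products carry the $l^1$-norm, and $\mathcal X$ is a class of Banach spaces closed under such products. The dual of a product therefore carries the maximum norm.

A map $F:X\to Y$ is *strictly differentiable* if for every $x\in X$ there is a bounded linear operator $\nabla F(x):X\to Y$ such that

$$\frac{F(z+th)-F(z)}{t}\to\nabla F(x)h\qquad(z\to x,\ t\downarrow0),$$

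uniformly for $h$ in compact sets. Such a map is locally Lipschitz [2, Proposition 2.2.1].

Let $\partial_a$ assign a set $\partial_af(x)\subseteq X^*$ to each $X\in\mathcal X$, each lower semicontinuous $f:X\to\mathbb R\cup\{+\infty\}$ and each $x\in X$. For $A$ closed and $x\in A$, put $N_a(x,A):=\partial_a\delta_A(x)$. We list the axioms of [8] that will be used, with their original labels. All spaces in the list belong to $\mathcal X$, and all scalar functions are lower semicontinuous.

- **(P1)** For convex $f$, at points where $f$ is finite, $\partial_af$ is the subdifferential of convex analysis.
- **(P3)** If $f(z_1,\dots,z_m)=\sum_i f_i(z_i)$, then $\partial_af(x_1,\dots,x_m)\subseteq\prod_i\partial_af_i(x_i)$.
- **(P4)** For strictly differentiable $H:X\to W$, each element of $\partial_a\|H(\cdot)\|(v)$ equals $w^*\circ\nabla H(v)$ for some $w^*\in\partial_a\|\cdot\|(H(v))$.
- **(P5)** $\partial_ad_A(x)\subseteq N_a(x,A)$ whenever $A$ is closed and $x\in A$.
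- **(P6)** $0\in\partial_af(x)$ whenever $f$ has a finite global minimum at $x$.
- **(P7)** Suppose that $f_1,f_2$ are finite at $x$, one of them is Lipschitz near $x$, and $x^*\in\partial_a(f_1+f_2)(x)$. For each $\eta>0$ there are $x_1,x_2\in B_X(x,\eta)$ with $|f_i(x_i)-f_i(x)|<\eta$ and $x^*\in\partial_af_1(x_1)+\partial_af_2(x_2)+\eta\overline B_{X^*}$.
- **(P7⁺)** $\partial_a(f_1+f_2)(x)\subseteq\partial_af_1(x)+\partial_af_2(x)$ for locally Lipschitz $f_1,f_2$.
- **(P8)** $\partial_a(cf)(x)=c\,\partial_af(x)$ for $c>0$.

By definition, an *abstract subdifferential* in the sense of [8] satisfies (P1), (P3)–(P7) and a locality axiom (P2). A *complete* one also satisfies (P7⁺), (P8), a general chain rule (P4⁺) and a closedness axiom (P9). We shall not need (P2), (P4⁺) or (P9).

**Throughout, $\partial_a$ is assumed to satisfy (P1), (P4) and (P6).** Other axioms are named where they are required.

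**Remark 2.1.** The convex subdifferential of a norm at $w$ consists of the functionals $w^*$ with $\|w^*\|\le1$ and $\langle w^*,w\rangle=\|w\|$. Hence, for $H$ as in (P4),

$$\partial_a\|H(\cdot)\|(v)\subseteq\big\{w^*\circ\nabla H(v):\ \|w^*\|\le1,\ \langle w^*,H(v)\rangle=\|H(v)\|\big\}. \tag{1}$$

**Remark 2.2** (Clarke's exact penalization [2, Section 2.4]). If $g:X\to\mathbb R$ is Lipschitz with rank $K$ and $x\in A$ minimizes $g$ on $A$, then $x$ minimizes $g+Kd_A$ on $X$. To see this, take the infimum over $a\in A$ in $g(x)\le g(a)\le g(z)+K\|z-a\|$.

We need Ekeland's principle only for continuous functions, and we include the standard proof (cf. [6]).

**Lemma 2.3.** *Let $A$ be a closed subset of a Banach space and let $f:A\to[0,\infty)$ be continuous. Let $\alpha>0$ and $\bar x\in A$ satisfy $f(\bar x)<\inf_Af+\alpha^2$. Then there is $x\in A$ with $\|x-\bar x\|<\alpha$ that minimizes $f+\alpha\|\cdot-x\|$ on $A$.*

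**Proof.** For $a\in A$, the set $T(a):=\{z\in A: f(z)+\alpha\|z-a\|\le f(a)\}$ is closed and contains $a$. By the triangle inequality, $z\in T(a)$ implies $T(z)\subseteq T(a)$. Put $a_0=\bar x$ and choose $a_{n+1}\in T(a_n)$ with $f(a_{n+1})<\inf_{T(a_n)}f+2^{-n}$. Then

$$\alpha\|z-a_{n+1}\|\le f(a_{n+1})-f(z)<2^{-n}\qquad\text{for all }z\in T(a_{n+1}).$$

By completeness, the nested sets $T(a_n)$ have exactly one common point $x$. As $T(x)$ lies in each of them, $T(x)=\{x\}$, which gives the minimality. Finally, $x\in T(\bar x)$ gives $\alpha\|x-\bar x\|\le f(\bar x)-f(x)<\alpha^2$. □

## 3. Fuzzy and exact results in Banach spaces

### 3.1. Outer ε-minimizers

**Definition 3.1** (See [8]). Let $\epsilon>0$. A point $\bar x\in A$ is an *outer $\epsilon$-minimizer* of (MP) if

$$\|F(\bar x)\|<d\big(0,F(A)\big)+\epsilon^2\qquad\text{and}\qquad 0\notin F\big(A\cap B_X(\bar x,\epsilon)\big). \tag{2}$$

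The next statement is [8, Theorem 3.2], with only the axioms actually used listed as hypotheses. In particular, (i) holds for every abstract subdifferential and (ii) holds for every complete one.

**Theorem 3.2.** *Let $X,Y\in\mathcal X$, let $A\subseteq X$ be closed and let $F:X\to Y$ be strictly differentiable. Let $\bar x$ be an outer $\epsilon$-minimizer of* (MP).

(i) *If* (P7) *holds, there are $u\in A\cap\overline B_X(\bar x,\epsilon)$, $v\in\overline B_X(\bar x,\epsilon)$ and $y^*\in S_{Y^*}$ with*

$$\langle y^*,F(v)\rangle=\|F(v)\|\ne0, \tag{3}$$

$$-y^*\circ\nabla F(v)\in N_a(u,A)+\epsilon\overline B_{X^*}. \tag{4}$$

(ii) *If* (P7⁺) *and* (P8) *hold and $F$ is Lipschitz on $X$ with rank $L$, there are $x\in A\cap\overline B_X(\bar x,\epsilon)$ and $y^*\in S_{Y^*}$ with $\langle y^*,F(x)\rangle=\|F(x)\|\neq0$ and*

$$-y^*\circ\nabla F(x)\in(L+\epsilon)\,\partial_ad_A(x)+\epsilon\overline B_{X^*}. \tag{5}$$

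*If* (P5) *holds as well, then* (3) *and* (4) *are satisfied with $u=v=x$.*

**Proof.** Choose $\alpha\in(0,\epsilon)$ with $\|F(\bar x)\|<d(0,F(A))+\alpha^2$. By Lemma 2.3 there is $x\in A\cap B_X(\bar x,\alpha)$ that minimizes $g:=\|G(\cdot)\|$ on $A$, where

$$G:X\to Y\times X,\qquad G(z):=\big(F(z),\alpha(z-x)\big).$$

By (2), $F(x)\ne0$. Moreover, $Y\times X\in\mathcal X$ and $G$ is strictly differentiable, with $\nabla G(v)h=(\nabla F(v)h,\alpha h)$.

Let $F(v)\ne0$. By (1), each element of $\partial_ag(v)$ has the form $y^*\circ\nabla F(v)+\alpha x^*$, where $\|y^*\|\le1$, $\|x^*\|\le1$ and

$$\langle y^*,F(v)\rangle+\alpha\langle x^*,v-x\rangle=\|F(v)\|+\alpha\|v-x\|.$$

Neither term on the left exceeds its counterpart on the right. So $\langle y^*,F(v)\rangle=\|F(v)\|$, and hence $\|y^*\|=1$. Thus, whenever $F(v)\neq0$,

$$\partial_ag(v)\subseteq\big\{y^*\circ\nabla F(v):\ y^*\in S_{Y^*}\text{ satisfies (3)}\big\}+\alpha\overline B_{X^*}. \tag{6}$$

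(i) Take $\eta\in(0,\epsilon-\alpha)$ so small that $F$ has no zero in $B_X(x,\eta)$. Since $x$ minimizes $g+\delta_A$ on $X$, (P6) and (P7) give $u,v\in B_X(x,\eta)\subseteq B_X(\bar x,\epsilon)$ with $\delta_A(u)<\eta$, that is $u\in A$, and

$$0\in\partial_ag(v)+N_a(u,A)+\eta\overline B_{X^*}.$$

As $\alpha+\eta<\epsilon$, (6) yields (3) and (4).

(ii) The function $g$ is Lipschitz with rank $K:=L+\epsilon$, so $x$ minimizes $g+Kd_A$ on $X$ by Remark 2.2. By (P6), (P7⁺) and (P8),

$$0\in\partial_ag(x)+K\partial_ad_A(x).$$

Now (6) with $v=x$ yields $y^*$ and (5). For the last assertion, (P5) and (P8) give $K\partial_ad_A(x)\subseteq\partial_a(K\delta_A)(x)=N_a(x,A)$. □

**Remark 3.3.** In each part the sum rule is applied once, to the zero subgradient at a global minimizer, so only that case of (P7) or (P7⁺) is needed. By contrast, splitting three terms with (P7), as in [8], calls for a second application at a point that need not be a minimizer.

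**Remark 3.4.** The completeness of $X$, used in Lemma 2.3, cannot be dispensed with. Let $X$ be a proper dense subspace of a Banach space $Y$, let $y\in Y\setminus X$, and take $A=X$ and $F(z)=z-y$. Outer $\epsilon$-minimizers exist for every $\epsilon>0$. However, the convex normal cone to $A$ is $\{0\}$ everywhere, while $\|y^*\circ\nabla F(v)\|=1$ for all $y^*\in S_{Y^*}$. So (4) fails for $\epsilon<1$. The relation between nonconvex separation, Ekeland's principle and completeness is studied in [9].

### 3.2. Products of sets

The geometric applications in [8] pass through the following coordinate form [8, Theorem 3.3], which we deduce in the same way. Here $\nabla_iF(v)$ is the restriction of $\nabla F(v)$ to the $i$th factor.

**Corollary 3.5.** *In Theorem* 3.2, *suppose also that* (P3) *holds, $X=\prod_{i=1}^mX_i$ and $A=\prod_{i=1}^mA_i$, with $A_i$ closed in $X_i\in\mathcal X$. Under the hypotheses of* (i) *and* (ii) *respectively, the points and functionals obtained there satisfy, for every $i$,*

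$$-y^*\circ\nabla_iF(v)\in N_a(u_i,A_i)+\epsilon\overline B_{X_i^*},$$

$$-y^*\circ\nabla_iF(x)\in(L+\epsilon)\,\partial_ad_{A_i}(x_i)+\epsilon\overline B_{X_i^*}.$$

**Proof.** We have $\delta_A(z)=\sum_i\delta_{A_i}(z_i)$, $d_A(z)=\sum_id_{A_i}(z_i)$ and $\overline B_{X^*}=\prod_i\overline B_{X_i^*}$. Apply (P3) and read (4) and (5) coordinatewise. □

## 4. A sharper version in finite dimensions

When (MP) has a solution, no perturbation is needed. This gives a direct proof of [8, Theorem 4.9], which is obtained there from the approximate projection theorem by a passage to the limit. For convex sets, the result implies the finite-dimensional case of Dieudonné's separation theorem [5].

The *horizon cone* $A^\infty$ of a nonempty set $A$ consists of all limits of sequences $\lambda_ka_k$ with $a_k\in A$ and $0<\lambda_k\to0$.

**Theorem 4.1.** *Assume* (P3), (P5) *and* (P7⁺). *Let $X\in\mathcal X$ be finite-dimensional, and let $A_1,A_2\subseteq X$ be disjoint nonempty closed sets with $A_1^\infty\cap A_2^\infty=\{0\}$. Then there are $x_1\in A_1$, $x_2\in A_2$ and $x^*\in S_{X^*}$ with*

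$$x^*\in N_a(x_1,A_1)\cap\big(-N_a(x_2,A_2)\big),\qquad\langle x^*,x_2-x_1\rangle=\|x_2-x_1\|>0.$$

**Proof.** Put $A=A_1\times A_2$ and $F(z_1,z_2)=z_2-z_1$. Let $(a_k,b_k)$ be a minimizing sequence for (MP), so that $b_k-a_k$ is bounded. If $a_k$ were unbounded, then along a subsequence $\|a_k\|\to\infty$, and $a_k/\|a_k\|$ and $b_k/\|a_k\|$ would converge to the same unit vector of $A_1^\infty\cap A_2^\infty$. This is impossible, so the sequence is bounded. Hence (MP) has a solution $x=(x_1,x_2)$, and $x_1\ne x_2$ because the sets are disjoint.

Since $F$ is Lipschitz with rank $1$, Remark 2.2 shows that $x$ minimizes $\|F(\cdot)\|+d_A$. By (P6), (P7⁺), (1) and (P3), there is $x^*\in\overline B_{X^*}$ with $\langle x^*,x_2-x_1\rangle=\|x_2-x_1\|$ and

$$(x^*,-x^*)=-x^*\circ\nabla F(x)\in\partial_ad_A(x)\subseteq\partial_ad_{A_1}(x_1)\times\partial_ad_{A_2}(x_2).$$

Since $x_1\neq x_2$, we have $\|x^*\|=1$, and (P5) gives the two normal cone inclusions. □
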